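# Linear Separation in $\gamma^{-1/2}$ Passes, and No Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimistic Perceptron separates $n$ examples with margin $\gamma$ after $\tilde O(1/\gamma)$ loops over the data. Later work reduced this to $\tilde O(\gamma^{-2/3})$, which is optimal when looking at one example is charged as much as a loop over all of them. We determine how many loops are needed when the two costs are kept apart. Suppose that $n$ is at least a large power of $1/\gamma$, that a pass takes one inner product with each example, and that $\sqrt n$ examples may be inspected between or during passes. Then the optimal number of passes for a randomized algorithm is
$$\Theta\Big(\min\big\{\gamma^{-2/3},\ (\ln n)^{1/4}\gamma^{-1/2}\big\}\Big).$$
More generally, $R$ passes with $K\ge R$ inner products per example suffice if and only if $R^3(1+K/\ln n)\gtrsim\gamma^{-2}$. The lower bound holds even if $n^{0.99}$ arbitrary pseudoexamples are supplied for free. It is attained by a Perceptron that makes at most $4/\gamma^2$ ordinary updates and forms no pseudoexamples.

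## 1. Introduction

The Perceptron (Rosenblatt, 1958) finds a separator after at most $1/\gamma^2$ updates (Novikoff, 1962). Hanashiro and Abernethy (2020) pointed out that its real cost lies in the loop that searches the data for each mistake. Their Optimistic Perceptron spends a loop on forming a *pseudoexample*, a weighted average of the data, and needs only $\tilde O(1/\gamma)$ loops. Related accelerated methods are due to Soheili and Peña (2012) and Wang et al. (2023). The best known count is $\tilde O(\gamma^{-2/3})$ products with the data matrix (Karmarkar et al., 2026a,b). Nearly matching lower bounds were proved by Kornowski and Shamir (2024) for deterministic algorithms, and by Wu and Fang (2026) for randomized solvers of the associated game.

These lower bounds do not say how many loops are needed. They charge one query for a loop over the data and one query for a single example. The hard instances of Wu and Fang have only $O(\gamma^{-2/3})$ distinct rows, which is negligible next to a loop over a large dataset. In this work we count the loops alone and find that the exponent is $1/2$. Our main result is a lower bound for all randomized algorithms, and a short algorithm shows that it is tight up to constant factors. To our knowledge, both the exponent and the trade-off are new.

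The hard dataset is a chain of directions, each of which can be found only from the previous one. Such chains go back to Nemirovski and Yudin (1983), and their noiseless form is close to the construction of Kornowski and Shamir. A randomized algorithm defeats a noiseless chain by sketching the data. We therefore spread each link over a few examples hidden in Gaussian noise, and let *the noise in those examples be the next direction of the chain*. The analysis uses truncated likelihood ratios, as Simchowitz et al. (2017) do for eigenvector problems, and the method of mixtures (see Abbasi-Yadkori et al., 2011).

The closest precedent for our algorithm is Carmon et al. (2024), who study running time. From them we take the ideas of tracking margins with a sketch inside an accelerated method and of keeping the iterates independent of that sketch. We also use exponential perturbations in the manner of Kalai and Vempala (2005).

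**Outline.** Section 2 defines the model, states the trade-off and presents the algorithm. Section 3 constructs the hard dataset, and Section 4 proves the lower bound from two estimates. Appendix A analyzes the algorithm, and Appendix B proves the two estimates.

## 2. Main Result

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for a standard basis vector, and $P_W$ for the orthogonal projection onto a subspace $W$. We set $\ell=\ln n$. Labels are absorbed into the examples by putting $a_i=y^{(i)}x^{(i)}\in\mathbb R^d$.

### 2.1 Problem statement

A dataset has *margin* $\gamma$ if $\|a_i\|\le1$ and some unit vector $w^*$ satisfies $\langle a_i,w^*\rangle\ge\gamma$, for all $i$. Given $n$, $d$ and $\gamma$, we want a *separator*, meaning any $w$ with $\langle a_i,w\rangle>0$ for all $i$. The data can be accessed in two ways.

- A **probe** of example $i$ with a vector $v$ chosen by the algorithm returns the number $\langle a_i,v\rangle$.
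- A **read** with coefficients $p\in\mathbb R^n$ returns the whole vector $\sum_ip_ia_i$. This can be one example or any pseudoexample.

Probes are made in **passes**, each of which visits the examples in the order $1,\dots,n$. An *$(R,K,Q)$-algorithm* makes at most $R$ passes, probes each example at most $K$ times in total, and makes at most $Q$ reads. Here $R,K\ge1$. Reads may occur at any moment. Every choice may depend measurably on private randomness and on all earlier answers, including those in the current pass. Computation and memory are unrestricted.

A round of the Optimistic Perceptron is one pass and one read. The cyclic Perceptron, whose weight vector changes during a pass, also fits the model. So does any method that multiplies by the data matrix $A$, since $Av$ is a pass and $A^\top p$ is a read.

### 2.2 The optimal trade-off

Fix $\varepsilon\in(0,1/2]$. In the next three statements we assume
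$$\gamma\le\gamma_0\quad\text{and}\quad n\ge\gamma^{-400/\varepsilon}.\tag{1}$$
The positive constants $\gamma_0,c,C$ depend only on $\varepsilon$. We have not optimized the exponent in (1).

**Theorem 1.** *Let $d\ge\ell/\gamma^2$. If an $(R,K,n^{1-\varepsilon})$-algorithm finds a separator with probability at least $1/2$ on every dataset with margin $\gamma$, then*
$$R^3\Big(1+\frac K{\ln n}\Big)\ge\frac c{\gamma^2}.$$

**Theorem 2.** *If $K\ge R$ and $R^3(1+K/\ln n)\ge C/\gamma^2$, then in every dimension some $(R,K,n^{\varepsilon})$-algorithm finds a separator with probability at least $3/4$. It reads only single examples.*

The algorithm behind Theorem 2 always probes all examples with the same vectors, so its probes can be spread over $K$ separate passes. Taking $K=R$ gives the following.

**Corollary 3.** *Let $d\ge\ell/\gamma^2$ and $n^\varepsilon\le Q\le n^{1-\varepsilon}$. With $Q$ reads and one probe per example in each pass, the optimal number of passes is $\Theta(\min\{\gamma^{-2/3},(\ln n)^{1/4}\gamma^{-1/2}\})$.*

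In particular, free pseudoexamples save at most a constant factor.

### 2.3 A Perceptron that rarely searches

Algorithm 1 keeps an ordinary Perceptron vector $z$, its value $\bar z$ at the last pass, and an output vector $w$. Mistakes are judged against the optimistic vector $2z-\bar z$. To *refresh* is to probe every example with $z$ and then set $\bar z\leftarrow z$.

> **Algorithm 1** (integer parameters $B,k\ge1$)
>
> 1. Set $\theta=2\ell/B$, $\rho=4/(\gamma\sqrt B)$ and $w=z=\bar z=0$.
> 2. Draw independent $\zeta_1,\dots,\zeta_n\sim\mathrm{Exp}(1)$ and $s_1,\dots,s_k\sim N(0,I_d)$. Probe every example with $s_1,\dots,s_k$.
> 3. Set $v=2z-\bar z$. Select the index $i$ with the largest *score* $\zeta_i-\langle a_i,w+\theta v\rangle$.
> 4. If $\langle a_i,v\rangle\le1$, *update* $z\leftarrow z+a_i$, and refresh if now $\|z-\bar z\|>\rho$.
> 5. If instead $\langle a_i,v\rangle>1$, *move* $w\leftarrow w+\theta v$. Return $w$ if this is the $B$th move, and refresh otherwise.
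> 6. Go to line 3.

Line 3 needs no pass. The probes of line 2 narrow the search to a few candidates, which are then read.

**Theorem 4.** *Let $n\ge\max\{100,5/\gamma^2\}$ and $B\le\gamma^{-2}$. For a suitable absolute constant $C_0$, put*
$$\tau=\frac{C_0\,\ell}{\gamma B^{3/2}\sqrt{1+k/\ell}}.$$
*Algorithm 1 makes at most $4/\gamma^2$ updates, $2B-1$ passes and $k+2B-2$ probes per example. With probability at least $3/4$ it returns a separator and reads at most $50e^{4\tau}/\gamma^2$ examples.*

Appendix A proves this and deduces Theorem 2. Choosing $B=k$ so that $\tau\le1$ shows that $O(1/\gamma^2)$ examples and $O((\ln n)^{3/4}\gamma^{-1/2})$ products $Av$ suffice. (If this choice exceeds $\gamma^{-2}$, the classical Perceptron already achieves it.)

## 3. A Hard Dataset

Given *rows* $\xi_1,\dots,\xi_{\lfloor n/2\rfloor}$, a vector $u_1$ and scalars $\delta,\nu>0$, each row produces the two consecutive examples
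$$(\delta u_1+\xi_i)/\nu\quad\text{and}\quad(\delta u_1-\xi_i)/\nu.$$
If $n$ is odd we add the example $\delta u_1/\nu$. A vector $w$ is a separator exactly when
$$h(w):=\max_i|\langle\xi_i,w\rangle|<\delta\langle u_1,w\rangle.\tag{2}$$
We reveal $u_1$, $\delta$ and $\nu$. The algorithm may then be regarded as probing and reading rows, with at most $2K$ probes per row.

Put $T=R+1$. Apart from some spare rows, the rows form blocks stored in the order $T,T-1,\dots,1$. For $t\le R$, let $\sigma_t$ be the moment just before pass $t$ enters block $t$. Let $\sigma_T$ be the moment at which the output is announced. The reversed order has the following consequence.

> (∗) Block 1 is not probed before $\sigma_1$. For $t<T$, every probe of block $t+1$ that precedes $\sigma_{t+1}$ also precedes $\sigma_t$.

### 3.1 A chain without noise

We first adapt the resisting chain of Kornowski and Shamir (2024) to passes. This shows that randomness is necessary for going below the exponent $2/3$.

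**Proposition 5.** *Let $d>nK+R+2$ and $Q<\lfloor n/(2T)\rfloor$. Every deterministic $(R,K,Q)$-algorithm fails on some dataset with margin $\frac13(R+2)^{-3/2}$.*

*Proof.* Take a unit vector $u_1$, $\delta=1/T$, $\nu=3$, blocks of $\lfloor n/(2T)\rfloor$ rows, and zero spare rows. Until $\sigma_t$, answer as if block $t$ were zero.

At $\sigma_t$, choose a unit vector $u_{t+1}$ orthogonal to $u_1,\dots,u_t$, to all probe vectors so far, and to the output if $t=T$. Choose a vector $\alpha$, indexed by block $t$, that has $\|\alpha\|_\infty=1$ and is orthogonal to the coefficients placed on this block by earlier reads. Set $\xi_i=\alpha_i(u_t-u_{t+1})$ on the block. By (∗), all earlier answers remain correct.

The direction $\sum_tu_t$ has margin $1/(3T\sqrt{T+1})$. The output satisfies $\langle u_1,w\rangle=\sum_{t\le T}\langle u_t-u_{t+1},w\rangle\le Th(w)$, so it violates (2). ∎

### 3.2 Hiding the chain

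To prove Theorem 1, suppose that $R^3(1+K/\ell)<c/\gamma^2$. Since examples can be padded with zeros, we take $d=\lceil\ell/\gamma^2\rceil$. Define
$$\kappa=\frac{\varepsilon\ell}4,\qquad L=\Big\lceil\frac{24(K+\ell)}\kappa\Big\rceil,\qquad M=\Big\lfloor\frac{\lfloor n/2\rfloor}{2TL}\Big\rfloor,\qquad\delta=\frac1{(T+1)\sqrt L},\qquad\nu=6\sqrt d.$$
We have $L\le97(1+K/\ell)/\varepsilon$. For small enough $c$ it follows that $L(T+1)^3\le10^{-4}\gamma^{-2}$. Together with (1), this gives
$$\delta\ge100\gamma\sqrt{T+1},\qquad T+1\le\frac d{100},\qquad d,\,TL\le n^{\varepsilon/100},\qquad M\ge\tfrac15n^{1-\varepsilon/100}.\tag{3}$$
Taking $\gamma_0$ small makes $n$ as large as we need. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly for fixed $\varepsilon$.

Each block consists of $L$ *cells* of $M$ rows, so at least half of the rows are spare. In each cell, one independent uniformly random row is the *needle*. Draw $u_1$ and one vector $g_i$ per row independently from $N(0,I_d)$, and set
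$$u_{t+1}=-\frac1{\sqrt L}\sum_{\text{needles }i\text{ of block }t}g_i,\qquad
\xi_i=\begin{cases}g_i+u_t/\sqrt L&\text{if $i$ is a needle of block $t$,}\\ g_i&\text{otherwise.}\end{cases}$$
The vectors $u_1,\dots,u_{T+1}$ are independent standard Gaussians, and
$$u_t-u_{t+1}=\frac1{\sqrt L}\sum_{\text{needles }i\text{ of block }t}\xi_i.\tag{4}$$

**Lemma 6.** *With probability $1-o(1)$, the dataset has margin $\gamma$ and every separator $w$ satisfies $\langle u_{T+1},w\rangle>\sqrt{\kappa L}\,\|w\|$.*

*Proof.* We use two standard facts (Vershynin, 2018). A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+s$ with probability at most $e^{-s^2/2}$. For $m\le d$, a standard Gaussian $m\times d$ matrix has least singular value below $\sqrt d-\sqrt m-s$ with probability at most $e^{-s^2/2}$.

By the first fact, all $g_i$ and $u_t$ have norm at most $2\sqrt d$ with probability $1-o(1)$. All examples then have norm at most 1. Let $w^\circ$ be the shortest vector with $\langle u_t,w^\circ\rangle=1$ for all $t\le T+1$. By the second fact, $\|w^\circ\|\le2\sqrt{(T+1)/d}$ with probability $1-o(1)$.

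Given the needle positions and all $u_t$, each row is Gaussian with covariance at most $I$. Its mean is $0$ or $(u_t-u_{t+1})/\sqrt L$, and both are orthogonal to $w^\circ$. A union bound therefore gives, with probability $1-o(1)$,
$$h(w^\circ)\le2\sqrt\ell\,\|w^\circ\|\le4\gamma\sqrt{T+1}\le\delta/2.$$
The margin is then at least $\delta/(2\nu\|w^\circ\|)\ge\delta/(24\sqrt{T+1})\ge\gamma$.

For the second claim we use the net theorem (Blumer et al., 1989). For a class of VC dimension $D$, an independent sample of size $O((D\ln(2/\alpha)+\ln n)/\alpha)$ meets every set of measure at least $\alpha$ with probability at least $1-1/n$. Halfspaces have VC dimension $d+1$, and each halfspace $\{g:\langle g,w\rangle\ge\sqrt\kappa\|w\|\}$ has Gaussian measure at least $e^{-\kappa}=n^{-\varepsilon/4}$. So with probability $1-o(1)$ the spare rows ensure that $h(w)\ge\sqrt\kappa\|w\|$ for every $w$.

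If now $\langle u_{T+1},w\rangle\le\sqrt{\kappa L}\|w\|$, summing (4) over $t$ gives
$$\langle u_1,w\rangle\le T\sqrt L\,h(w)+\sqrt{\kappa L}\,\|w\|\le(T+1)\sqrt L\,h(w).$$
Such a $w$ violates (2). ∎

## 4. Analysis - One Link per Pass

It remains to show that the output cannot align with $u_{T+1}$. Fix the algorithm's random seed. We may assume that it respects its budgets on all inputs. We also help it by returning each cell's contribution to a read separately.

### 4.1 Measuring progress

For $0\le t\le T$, let $\mathcal D_t$ be the construction in which only the needles of blocks $1,\dots,t$ are shifted. All other rows equal $g_i$. Thus $\mathcal D_T$ is the hard distribution.

Write $W_i$ for the span of the vectors with which row $i$ has been probed so far. For $t\le T$, define the event
$$\mathcal F_t=\big\{\text{at time }\sigma_t,\text{ some row }i\text{ of block }t\text{ has }\|P_{W_i}u_t\|^2>\kappa L\big\}.$$
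It says that the algorithm is ahead of schedule. Let $\mathcal F_{T+1}$ be the event that $\|P_Wu_{T+1}\|^2>\kappa L$, where $W$ is the span of the output.

We must also measure what reads reveal about a row. View a cell as an $M\times d$ matrix. A probe is one linear measurement of this matrix, and a read is $d$ linear measurements. Let $V$ be the span of all measurements of the cell so far. Let $V_0\subseteq V$ be the span of the probes, which consists of the matrices whose $i$th row lies in $W_i$ for every $i$. Put $P'=P_V-P_{V_0}$ and
$$\lambda_i=\sum_{j=1}^d\|P'(e_ie_j^\top)\|^2.$$
Since $P'$ is an orthogonal projection of rank at most $dn^{1-\varepsilon}$,
$$\sum_i\lambda_i\le dn^{1-\varepsilon}\qquad\text{and}\qquad\|P'(e_i\mu^\top)\|^2\le\lambda_i\|\mu\|^2\quad\text{for all }\mu\in\mathbb R^d.\tag{5}$$
We call row $i$ *exposed* if $\lambda_i>\eta:=n^{-\varepsilon/4}$.

### 4.2 Following the chain

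The first estimate says that a needle goes unnoticed unless it is probed in the right direction.

**Theorem 7.** *Let $G$ be a standard Gaussian $M\times d$ matrix, let $J$ be an independent uniform row index, and fix $\mu$ with $\|\mu\|^2\le4d$. Consider a deterministic procedure that makes boundedly many probes and at most $n^{1-\varepsilon}$ reads. Suppose that on every input it keeps $\|P_{W_i}\mu\|^2\le\kappa$ for all $i$. Then:*

1. *Its transcripts on $G$ and on $G+e_J\mu^\top$ are within total variation distance $n^{-\varepsilon/10}$.*
2. *On $G+e_J\mu^\top$, row $J$ is exposed at the end with probability at most $n^{-\varepsilon/10}$.*

The second says that unexposed needles keep the next direction hidden.

**Theorem 8.** *Let $1\le t\le T$. Under $\mathcal D_t$, the probability that $\mathcal F_{t+1}$ occurs while no needle of block $t$ is exposed at time $\sigma_t$ is at most $2/n$.*

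Both are proved in Appendix B. Together they let us extend the chain one link at a time.

**Theorem 9.** *Under $\mathcal D_T$, the event $\mathcal F_{T+1}$ has probability $o(1)$.*

*Proof.* Let $q_t$ be the probability of $\mathcal F_t$ under $\mathcal D_{t-1}$. By (∗), $q_1=0$. We claim that
$$q_{t+1}\le q_t+2Ln^{-\varepsilon/10}+3/n.\tag{6}$$
By (3), this gives $q_{T+1}=o(1)$.

Condition on $u_1$ and on the noise and needle positions outside block $t$. This fixes $u_t$. It also fixes every row outside block $t$, and these rows are the same under $\mathcal D_{t-1}$ and $\mathcal D_t$. At a cost of $1/n$ in probability, assume $\|u_t\|^2\le4d$.

Halt the algorithm at $\sigma_t$, or earlier if its next probe would cause $\mathcal F_t$. It halts early exactly when $\mathcal F_t$ occurs. If we further condition on all but one cell of block $t$, the halted algorithm becomes a procedure on the remaining cell. It satisfies the hypothesis of Theorem 7 with $\mu=u_t/\sqrt L$.

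Pass from $\mathcal D_{t-1}$ to $\mathcal D_t$ by shifting the $L$ needles one at a time. By part 1, the probability of halting early rises by at most $Ln^{-\varepsilon/10}$. By part 2, under $\mathcal D_t$ the halted algorithm ends with an exposed needle in block $t$ with probability at most $Ln^{-\varepsilon/10}$.

Outside $\mathcal F_t$, the halted and original algorithms agree until $\sigma_t$. Hence, under $\mathcal D_t$, the original algorithm has an exposed needle in block $t$ at time $\sigma_t$ with probability at most $q_t+2Ln^{-\varepsilon/10}+1/n$. Theorem 8 now yields (6). ∎

The bound in Theorem 9 is uniform over seeds. By Lemma 6, the algorithm therefore finds a separator with probability $o(1)$ under $\mathcal D_T$, although the dataset has margin $\gamma$ with probability $1-o(1)$. This contradicts a success probability of $1/2$ on every such dataset, and proves Theorem 1.

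## 5. Conclusion

On large datasets, the $\tilde O(1/\gamma)$ loops of the Optimistic Perceptron can be reduced to $\tilde\Theta(\gamma^{-1/2})$ and no further. Deterministic algorithms need $\Omega(\gamma^{-2/3})$ in high dimension.

These results concern access to the data. Algorithm 1 also performs $O(nk/\gamma^2)$ scalar operations, and we claim no improvement in running time. The lower bound does not cover algorithms that choose the visiting order adaptively, or that take inner products between two unread examples.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.
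- R. Hanashiro and J. Abernethy. Linear separation via optimism. arXiv:2011.08797, 2020.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.
- I. Karmarkar, L. O'Carroll and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- F. Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. *Psychological Review*, 1958.
- M. Simchowitz, A. El Alaoui and B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.
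- N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM J. Optimization*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. Wang, R. Hanashiro, E. Guha and J. Abernethy. On accelerated perceptrons and beyond. ICLR, 2023.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## Appendix A. Algorithmic details

The *ideal run* is the run of Algorithm 1 in which line 3 is carried out exactly, with ties going to the smallest index. It depends on the $\zeta_i$ but not on the $s_j$.

### A.1 Updates and passes

Let $\Phi=\|z\|^2+\|z-\bar z\|^2$. An update increases $\Phi$ by
$$2\langle a_i,2z-\bar z\rangle+2\|a_i\|^2\le4,$$
and a refresh decreases it by $\|z-\bar z\|^2$. After $m$ updates we have $\langle z,w^*\rangle\ge\gamma m$. Thus $\gamma^2m^2\le\Phi\le4m$, and $m\le4/\gamma^2$.

The total increase of $\Phi$ is therefore at most $16/\gamma^2=B\rho^2$. Each refresh in line 4 removes more than $\rho^2$, so there are at most $B-1$ of them. Line 5 adds $B-1$ refreshes. This gives the stated numbers of passes and probes. Line 3 is executed at most $4/\gamma^2+B\le5/\gamma^2$ times. All these bounds hold whichever indices are selected.

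For correctness, let $F(w)=\max_j\{\zeta_j-\langle a_j,w\rangle\}$. At a move of the ideal run,
$$F(w+\theta v)=\zeta_i-\langle a_i,w\rangle-\theta\langle a_i,v\rangle<F(w)-\theta.$$
With probability at least $1-1/n$ we have $F(0)\le2\ell=B\theta$. The output then satisfies $F(w)<0$, so $\langle a_j,w\rangle>\zeta_j\ge0$ for all $j$.

### A.2 Selecting without a pass

Whenever line 3 is reached, all $\langle a_j,w\rangle$ and $\langle a_j,\bar z\rangle$ are known, because $w$ is a known combination of vectors used in refreshes. We can write
$$w+\theta v=w+\theta\bar z+y,\qquad y=2\theta(z-\bar z),\qquad\|y\|\le2\theta\rho=\frac{16\ell}{\gamma B^{3/2}}.$$
Only $\langle a_j,y\rangle$ is unknown. We estimate it by $\frac1k\sum_{r\le k}\langle a_j,s_r\rangle\langle s_r,y\rangle$ if $k\ge\ell$, and by $0$ otherwise.

For fixed $j$ and $y$, the error is at most $C_1\|y\|/\sqrt{1+k/\ell}$ with probability at least $1-2n^{-3}$, where $C_1$ is absolute. For $k<\ell$ this is the Cauchy–Schwarz inequality. For $k\ge\ell$ it is Bernstein's inequality, since the summands are independent, have mean $\langle a_j,y\rangle$, and have subexponential norm $O(\|y\|)$.

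Set $C_0=16C_1$. The ideal run is independent of the $s_r$ and has at most $n$ steps. So with probability at least $1-2/n$, every score along it is estimated to within $\tau$.

To implement line 3, read each example whose estimated score is within $2\tau$ of the largest estimate, unless it was read earlier. Select the best of these candidates by exact score. On the event above, induction shows that the algorithm follows the ideal run. Moreover, each candidate's true score is within $4\tau$ of the maximum.

### A.3 Counting reads

Call $i$ *close* if its score is within $4\tau$ of the maximum at some step of the ideal run. Fix all $\zeta_j$ with $j\ne i$, and consider the ideal run with example $i$ deleted. Let $x_r$ be the point $w+\theta v$ at its $r$th step, and let $f_r$ be the winning score. Put $b=\min_r\{f_r+\langle a_i,x_r\rangle\}$.

The runs with and without $i$ agree until $i$ is first selected. Hence $i$ is selected at some step if $\zeta_i>b$, and $i$ can be close only if $\zeta_i\ge b-4\tau$. For the exponential distribution,
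$$\Pr(\zeta_i\ge b-4\tau)\le e^{4\tau}\Pr(\zeta_i>b).$$
It follows that $\Pr(i\text{ is close})\le e^{4\tau}\Pr(i\text{ is selected})$. Summing over $i$, the expected number of close examples is at most $5e^{4\tau}/\gamma^2$.

By Markov's inequality, their number exceeds $50e^{4\tau}/\gamma^2$ with probability at most $1/10$. The total failure probability is at most $1/10+3/n<1/4$. This proves Theorem 4. ∎

### A.4 Proof of Theorem 2

Take $B=\min\{\lceil R/4\rceil,\lfloor\gamma^{-2}\rfloor\}$ and $k=\lceil K/2\rceil$. Then $2B-1\le R$ and $k+2B-2\le K$.

If $B=\lceil R/4\rceil$, then $B^3(1+k/\ell)\ge C/(128\gamma^2)$. Otherwise $\tau=O(\gamma^2\ell)$. In both cases $\tau\le\varepsilon\ell/8$ when $C$ is large and $\gamma_0$ is small. By (1), the read bound of Theorem 4 is at most $50n^{\varepsilon/2}/\gamma^2\le n^\varepsilon$. We abort the run if it would exceed this bound. ∎

## Appendix B. Lower bound proofs

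We use the standard description of adaptive linear measurements of a standard Gaussian matrix $G$. Orthonormalize the measurements as they are made, discarding redundant ones. Each new answer is then $N(0,1)$ given the past. Given the transcript, $G-P_VG$ is a standard Gaussian on $V^\perp$.

For a fixed matrix $\Delta$, the likelihood ratio of the transcript on $G+\Delta$ to the transcript on $G$ is
$$\Lambda_\Delta=\exp\big(\langle P_V\Delta,G\rangle-\tfrac12\|P_V\Delta\|^2\big).$$
Writing $\mathbb E_0$ for expectation on input $G$, we have
$$\mathbb E_0\Lambda_\Delta=1\qquad\text{and}\qquad\Lambda_\Delta\Lambda_{\Delta'}=\Lambda_{\Delta+\Delta'}\exp\langle P_V\Delta,P_V\Delta'\rangle.\tag{7}$$

### B.1 Proof of Theorem 7

Put $\Delta_i=e_i\mu^\top$ and $\beta=4d\eta\le4n^{-0.24\varepsilon}$. Let $\Pr_0$ and $\Pr_i$ refer to the inputs $G$ and $G+\Delta_i$. Let $X_i$ be the event that row $i$ is exposed at the end. Since $P_V=P_{V_0}+P'$,
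$$\langle P_V\Delta_i,P_V\Delta_j\rangle=\mathbf 1_{i=j}\|P_{W_i}\mu\|^2+\langle P'\Delta_i,P'\Delta_j\rangle.$$
By (5), the final space $V$ therefore satisfies
$$\langle P_V\Delta_i,P_V\Delta_j\rangle\le\kappa\mathbf 1_{i=j}+\beta\qquad\text{outside }X_i\cup X_j.\tag{8}$$

**Exposure.** Fix $i$, and stop the procedure just before any measurement that would make $\|P_V\Delta_i\|^2>\kappa+\beta$. This quantity never decreases as measurements are added. So by (8), if the procedure is stopped, its unstopped run would end in $X_i$. The event $X_i$ is thus determined by the stopped transcript.

By (7), the likelihood ratio of the stopped transcript has second moment at most $e^{\kappa+\beta}$. The Cauchy–Schwarz inequality gives
$$\Pr\nolimits_i(X_i)\le\big(e^{\kappa+\beta}\Pr\nolimits_0(X_i)\big)^{1/2}.$$
By (5), at most $dn^{1-\varepsilon}/\eta$ rows are exposed at the end of any run. Averaging over $i$, and using concavity and (3), we get
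$$\pi:=\frac1M\sum_i\Pr\nolimits_i(X_i)\le\Big(\frac{e^{\kappa+\beta}\,dn^{1-\varepsilon}}{\eta M}\Big)^{1/2}=O(n^{-0.24\varepsilon}).$$
This proves part 2.

**Total variation.** The transcript on $G+e_J\mu^\top$ has likelihood ratio $\Lambda=\frac1M\sum_i\Lambda_{\Delta_i}$. Define its truncation
$$\bar\Lambda=\frac1M\sum_i\Lambda_{\Delta_i}\mathbf 1_{X_i^c}\le\Lambda.$$
Then $\mathbb E_0\bar\Lambda=1-\pi$. By (7) and (8), $\mathbb E_0\bar\Lambda^2\le e^\beta(1+e^\kappa/M)$. The total variation distance is therefore
$$\mathbb E_0(1-\Lambda)_+\le\big(\mathbb E_0(1-\bar\Lambda)^2\big)^{1/2}\le\big(e^\beta(1+e^\kappa/M)-1+2\pi\big)^{1/2}=O(n^{-0.12\varepsilon}).$$
For large $n$ this proves part 1. ∎

### B.2 Proof of Theorem 8

Condition on $u_1$, on all needle positions, and on the noise outside block $t$. Let $G$ be the noise matrix of block $t$. Under $\mathcal D_t$, that block is $G$ plus a fixed matrix, and every other row is fixed. Until $\sigma_t$, the algorithm is thus making adaptive linear measurements of $G$. Their span $V$ is the orthogonal sum of the measurement spaces of the cells.

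For a matrix $Y$, let $S(Y)$ be $-L^{-1/2}$ times the sum of its needle rows. Then $u_{t+1}=S(G)$ and $SS^*=I_d$. Put
$$m=S(P_VG),\qquad\Sigma=SP_VS^*.$$
We have $0\preceq\Sigma\preceq I$. Given the transcript, $u_{t+1}-m$ is a centered Gaussian with covariance $I-\Sigma$.

The needles lie in different cells. If none is exposed, then
$$\operatorname{tr}\Sigma=\frac1L\sum_{\text{needles }i\text{ of block }t}(\dim W_i+\lambda_i)\le2K+1.\tag{9}$$

**The observed part.** Applying (7) with $\Delta=S^*y$ gives $\mathbb E\exp(\langle y,m\rangle-\frac12y^\top\Sigma y)=1$ for every fixed $y$. Integrating over $y\sim N(0,I_d)$ yields
$$\mathbb E\Big[\det(I+\Sigma)^{-1/2}\exp\big(\tfrac12m^\top(I+\Sigma)^{-1}m\big)\Big]=1.$$
Since $\Sigma\preceq I$ and $\det(I+\Sigma)\le e^{\operatorname{tr}\Sigma}$, we obtain $\mathbb E\exp(\|m\|^2/4-\operatorname{tr}\Sigma/2)\le1$. Except with probability $1/n$, therefore, $\|m\|^2\le2\operatorname{tr}\Sigma+4\ell$. Under (9), this is at most $6(K+\ell)$.

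**The unobserved part.** The event $\mathcal F_{t+1}$ concerns at most $n$ subspaces, each of dimension at most $2K$. They are all determined at time $\sigma_t$. This follows from (∗) when $t<T$, and from the definition of $\sigma_T$ when $t=T$. For each such subspace $W$, conditionally on the transcript,
$$\|P_W(u_{t+1}-m)\|\le\sqrt{2K}+2\sqrt\ell\le\sqrt{6(K+\ell)}$$
except with probability $n^{-2}$.

Outside an event of probability at most $2/n$, either a needle of block $t$ is exposed or all these subspaces satisfy
$$\|P_Wu_{t+1}\|^2\le24(K+\ell)\le\kappa L.$$
In the latter case $\mathcal F_{t+1}$ does not occur. ∎
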